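\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\nn}{\mathcal{N}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\title{On the Tradeoff between Size and Training Time of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that are larger than necessary are often easier to train. Livni, Shalev-Shwartz and Shamir suggested that there may be a whole spectrum along which extra size buys computation. We show that this spectrum exists for norm-bounded sigmoidal networks of any fixed depth, and we determine its shape. Let $B$ be the product of the norm bounds of the hidden layers. For every $0<\alpha<1$ and on arbitrary data, a network of size $2^{B^{\alpha}}$ that competes with the whole class can be found in time $2^{B^{2-\alpha+o(1)}}$. Under cryptographic assumptions, the exponent $2-\alpha$ is optimal for every $\alpha$. For depth-$2$ outputs this follows from the exponential hardness of Ring-LWE, even on noiseless data. For arbitrary outputs it follows from the exponential hardness of sparse noisy linear equations. The algorithms extend to ReLU networks.
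\end{abstract}

\section{Introduction}

A common response to a neural network that fails to train is to make it larger. This often helps even when the smaller network could have expressed a good predictor, so the benefit must be computational. In their study of the complexity of training, Livni, Shalev-Shwartz and Shamir \cite{LSS} called this \emph{over-specification}. They observed that training becomes easy once there is a neuron for every example. Such networks overfit, but the observation led them to suggest a spectrum, in which the cost of training falls as the network grows. This raises two questions:
\begin{enumerate}
\item \emph{Existence:} does training keep getting cheaper as the network grows, at sizes that do not depend on the number of examples?
\item \emph{Rate:} how much time can a given amount of size save?
\end{enumerate}

Without a bound on the weights, even depth-$2$ networks are hard to learn with any kind of predictor, under standard assumptions \cite{KS,DLS}. We therefore consider regularized networks. Let the inputs satisfy $\|\xx\|_2\le1$, let the labels lie in $[-1,1]$, and let $\sigma(z)=1/(1+e^{-z})$. For $L,C\ge2$, denote by $\nn_{t,L,C}$ the class of networks with $t-1$ sigmoidal hidden layers and a linear output, subject to the following bounds. The incoming weights of a neuron have $\ell_2$ norm at most $L$ in the first hidden layer, and $\ell_1$ norm at most $L$ in later hidden layers. The output weights, including the bias, have $\ell_1$ norm at most $C$. The widths and the hidden biases are unrestricted. The depth $t$ is a constant, and we write
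\[
B=L^{t-1}.
\]

The network that we output need not belong to this class. We say that it has \emph{size} $N$ if it has at most $N$ neurons, and all its weights and biases are at most $N$ in absolute value. Given $m$ examples in $\reals^d$, let $R(f)=\frac1m\sum_{j}(f(\xx_j)-y_j)^2$. An algorithm \emph{trains} a class $\nn$ to accuracy $\epsilon<1$ \emph{with size $N$ in time $T$} if, on every sample, it runs for at most $T\cdot\poly(m,d)$ steps and, with probability at least $2/3$, returns a network $f$ of size $N$ such that
\[
R(f)\le\inf_{f^*\in\nn}R(f^*)+\epsilon .
\]
Since $N$ does not depend on $m$, memorizing the sample is not an option.

For a single neuron and constant accuracy, the two extremes are well understood. A predictor of the original size can be found in time $2^{\tO(L^2)}$ \cite{BS,ZLWJ}. For the closely related problem of properly learning a halfspace with margin $1/L$, this exponent is optimal under the Exponential Time Hypothesis \cite{DKM}. Kernel methods need only $2^{\tO(L)}$ time, but they return a predictor of that size \cite{SSS}. They were extended to networks in \cite{LSS,ZLJ,GKKT}. Between the extremes, \cite{BiS} trades time against the approximation ratio. Closest to our algorithms are the recent subexponential learners for functions of a few halfspaces \cite{APS,TwoHS,AgnHS}. In particular, the analysis in \cite{TwoHS} fits an intersection of two halfspaces by $e^{O(a)}$ rules in time $e^{O(a+d/a)}$. We are not aware of matching lower bounds along such a curve, for any class of networks.

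We answer both questions for regularized sigmoidal networks. Until size and time meet, at $2^{B^{1+o(1)}}$, they obey
\begin{equation}\label{eq:law}
\log T\cdot\log N=B^{2\pm o(1)} .
\end{equation}
In more detail:
\begin{itemize}[leftmargin=*]
\item For depth $2$, the upper bound in (\ref{eq:law}) is attained by greedy selection from a pool of random neurons. The output is again a depth-$2$ sigmoidal network (\thmref{thm:two}).
\item No algorithm that outputs a depth-$2$ network does better at any point of the curve, unless Ring-LWE can be solved in subexponential time (\thmref{thm:rlwe}). The assumption involves no tradeoff, and the whole curve comes out of the reduction.
\item The upper bound holds at every fixed depth. It also holds for ReLU networks, with $CB/\epsilon$ in place of $B$ (\thmref{thm:deep}).
\item Under an assumption on sparse noisy linear equations, the lower bound for sigmoidal networks holds at every fixed depth, whatever the architecture of the output (\thmref{thm:lpn}).
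\end{itemize}
Both lower bounds are conditional, and we do not prove that the ReLU bound is tight. From now on, $\tO$ hides factors polynomial in $\Lambda=\log(dLC/\epsilon)$, whose degree may depend on $t$.

\section{Larger Networks Are Faster to Train}

We start with depth $2$, where $B=L$.

\begin{theorem}\label{thm:two}
There is a constant $c$ such that for every $N\ge(dLC/\epsilon)^c$, the class $\nn_{2,L,C}$ can be trained to accuracy $\epsilon$, by a depth-$2$ sigmoidal network of size $N$, in time
\[
N^{O(1)}\cdot\exp\left(O\left(\frac{L^2\log^2(LC/\epsilon)}{\log N}\right)\right).
\]
\end{theorem}

The proof is in the appendix, but the mechanism is simple. A sigmoidal neuron is close to a combination of waves $e^{\ii\vv^\top\xx}$ with $\|\vv\|=\tO(L)$. For a unit vector $\xx$,
\begin{equation}\label{eq:blur}
e^{\ii\vv^\top\xx}=e^{a}\,\E\big[e^{\ii\uu^\top\xx}\big],\qquad \uu\sim \mathrm{N}(\vv,2aI).
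\end{equation}
So one accurate neuron can be replaced by $e^{O(a)}$ inaccurate ones. Inaccurate neurons are easier to guess: about $e^{\|\vv\|^2/2a}$ draws from $\mathrm{N}(0,2aI)$ are worth one draw from $\mathrm{N}(\vv,2aI)$. We therefore generate a pool of $e^{O(a)+\tO(L^2/a)}$ random Fourier features \cite{RR}, and select $e^{O(a)}$ of them greedily. The idea of paying for an inexact greedy step with additional neurons is used in \cite{LSS} for cubic polynomials. Here the quality of the step is a free parameter, and varying it traces the curve.

\section{The Hardness of Training with Limited Over-Specification}

We now show that \thmref{thm:two} is essentially optimal. For $n$ a power of two and $q$ a prime, let $\mathcal{R}_q=\F_q[X]/(X^n+1)$. The Ring-LWE problem \cite{LPR} is to distinguish pairs $(a_i,b_i)$ with $b_i=a_is+e_i$ from uniform pairs. Here $s$ and the $a_i$ are uniform in $\mathcal{R}_q$, and the $e_i$ are independent small errors. When $q$ is polynomial and the errors are Gaussian of width $\sqrt n$, the best known algorithms take time $2^{\Theta(n)}$.

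\begin{assumption}\label{as:rlwe}
There are primes $n^2\le q(n)\le\poly(n)$ and error distributions with the following properties. With probability $1-o(1)$, all coefficients of $\lceil8\log_2q\rceil$ errors are at most $q/n^2$ in absolute value. For every $\delta>0$, no algorithm running in time $2^{n^{1-\delta}}$ solves Ring-LWE from this many pairs with advantage $1/2$.
\end{assumption}

\begin{theorem}\label{thm:rlwe}
Fix $0<\alpha<1$, $\delta>0$, and any Lipschitz activation for the output network. Under Assumption~\ref{as:rlwe}, no algorithm trains $\nn_{2,L,L}$ to accuracy $1/10$, by a depth-$2$ network of size $2^{L^\alpha}$, in time $2^{L^{2-\alpha-\delta}}$. This holds even if $d\le L^2$, the labels are $\pm1$, and some network in the class is within $o(1)$ of every label.
\end{theorem}

As in \cite{KS}, the target network will compute something like the decryption function of a lattice cryptosystem. A direct use of this idea has a secret of norm about $\sqrt n$ and ciphertexts of norm about $\sqrt n$. This gives $L\approx n$, and only the bound $2^{L}$. To reach $2^{L^2/\log N}$ we need ciphertexts of norm about $\sqrt{\log N}$, however large $n$ is.

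We obtain them in two steps. First, we turn the Ring-LWE instance into a nearly linear number of short linear equations over the circle $\reals/\mathbb{Z}$. They can all be satisfied very accurately in the Ring-LWE case, and they are far from satisfiable in the uniform case. This is a PCP-style construction, and it is where we use the ring. Second, we form an example by adding $k\approx\log N$ equations. The true solution survives, because its errors are tiny. In the uniform case, the correlation of every wave with the label decays exponentially in $k$, so $N$ neurons cannot help. The norm of the target is about $\sqrt{nk}$, which gives $n\approx L^2/\log N$. The details are in the appendix.

\section{Deeper Networks}

Greedy selection exploits the linearity of the output layer, so it cannot be applied to neurons that feed other nonlinearities. We first rewrite a deep network as a linear combination of simple functions.

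\subsection{Expressiveness}

A \emph{formula} is a tree whose leaves are coordinates of $\xx\in[-1,1]^d$ or the constant $1$, and whose gates are
\[
(u,v)\mapsto uv,\qquad u\mapsto-u,\qquad u\mapsto\mathrm{Re}\,u,\qquad u\mapsto\mathrm{Im}\,u,\qquad u\mapsto\frac{1+\ii\theta\,\mathrm{Re}\,u}{\sqrt{1+\theta^2}} .
\]
It has \emph{length} $r$ if it has at most $r$ nodes and uses only $\theta\in\{2^{-1},\dots,2^{-r}\}$. Formulas take values in the complex unit disc, and there are $(d+r)^{O(r)}$ formulas of length $r$. Let $\JJ(r,W)$ be the set of their complex linear combinations whose \emph{mass}, the sum of the absolute values of the coefficients, is at most $W$. The length will determine the training time, and the mass will determine the size.

\begin{theorem}\label{thm:rep}
Let $f$ be a depth-$t$ network on $[-1,1]^d$, with weights of $\ell_1$ norm at most $L$ at every hidden neuron and at most $C$ at the output. Let $B'=B$ if the activation is the sigmoid, and $B'=CB/\epsilon$ if it is the ReLU. For every $1\le a\le B'$, the function $f-f(0)$ is uniformly within $\epsilon$ of a member of
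\[
\JJ\big(\tO(B'^2/a),\,e^{\tO(a)}\big).
\]
\end{theorem}

There are two ways to pass through a sigmoidal layer. We can sample about $L^2$ inputs of each neuron, which multiplies the length by $L^2$ and keeps the mass small. Or we can replace the activation by a polynomial of degree about $L$, as in \cite{LSS}, which multiplies both the length and the logarithm of the mass by $L$. Either way, the product of these two quantities grows by $L^2$. We sample in the lower layers and use polynomials in the upper ones. In one layer we interpolate between the two, using the Poisson estimator from Monte Carlo simulation \cite{BPRF}. For the ReLU we make this choice separately at each scale of accuracy, in the manner of multilevel Monte Carlo \cite{Giles,SW}. Tradeoffs of a similar shape between the degree and the weight of polynomials appear in \cite{STT,HV}.

\subsection{Training Time}

Greedy selection among formulas now gives the following.

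\begin{theorem}\label{thm:deep}
For every $t\ge2$ there is a constant $c$ such that, whenever $\log N\ge\Lambda^c$, the class $\nn_{t,L,C}$ can be trained to accuracy $\epsilon$, by a sigmoidal network of size $N$, in time
\[
\exp\left(\tO\left(\frac{B^2}{\log N}+\log N\right)\right).
\]
The same holds for the class with ReLU activations, with $CB/\epsilon$ in place of $B$. Both statements remain true if the inputs lie in $[-1,1]^d$ and the first layer is bounded in $\ell_1$ norm.
\end{theorem}

The last case covers the regularized networks of \cite{LSS}. The output may be deeper than the target.

\subsection{Hardness for Arbitrary Architectures}

To rule out all architectures we use a second assumption. In the $k$-sparse LPN problem there is a uniform secret $\mathbf{s}\in\{0,1\}^n$. An example is a uniform $k$-subset $S$ of the coordinates, together with the label $(-1)^{\sum_{i\in S}s_i}$, flipped with probability $1/10$. The task is to distinguish such examples from examples with uniform labels \cite{Feige,Alek}.

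\begin{assumption}\label{as:lpn}
For all $0<\gamma<1$ and $\delta>0$, with $k=\lceil n^\gamma\rceil$, no algorithm running in time $2^{n^{1-\delta}}$ solves $k$-sparse LPN from $2^k$ examples with advantage $1/2$.
\end{assumption}

This is less standard than Assumption~\ref{as:rlwe}, because $k$ grows with $n$. The known spectral methods need $n^{\Omega(\delta k)}$ examples to run in time $2^{n^{1-\delta}}$ (see \cite{RRS} for constant $k$), which is far more than $2^k$.

\begin{theorem}\label{thm:lpn}
Fix $t\ge2$, $0<\alpha<1$, $\delta>0$, and any Lipschitz activation for the output network. Under Assumption~\ref{as:lpn}, no algorithm trains $\nn_{t,L,B}$ to accuracy $1/10$, by a network of any architecture and of size $2^{B^\alpha}$, in time $2^{B^{2-\alpha-\delta}}$. This holds even if $d\le B^2$.
\end{theorem}

The proof uses the principle that a small predictor cannot fit random labels, as in \cite{DLS}. Together, the theorems give (\ref{eq:law}).

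\begin{corollary}
Let $C=B$, $d\le B^2$, $\epsilon=1/10$ and $0<\alpha<1$. Under Assumption~\ref{as:lpn}, the infimum of the exponents $\tau$ such that $\nn_{t,L,C}$ can be trained with size $2^{B^\alpha}$ in time $2^{B^\tau}$, for all large $B$, is exactly $2-\alpha$. For $t=2$ and depth-$2$ outputs, the same is true under Assumption~\ref{as:rlwe}.
\end{corollary}

In particular, polynomial over-specification leaves the exponent at $2$, while every increase in $\alpha$ lowers it by the same amount.

\begin{thebibliography}{99}\small
\bibitem{Alek} M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
\bibitem{APS} J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem{BS} S. Ben-David and H. Simon. Efficient learning of linear perceptrons. NIPS, 2000.
\bibitem{BSS} E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. \emph{Random Structures and Algorithms}, 2006.
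\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{JRSS B}, 2006.
\bibitem{BiS} A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. NIPS, 2012.
\bibitem{DLS} A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.
\bibitem{DKM} I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS, 2019.
\bibitem{Feige} U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{GKKT} S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.
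\bibitem{HV} X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. \emph{ACM Transactions on Computation Theory}, 2022.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
\bibitem{KS} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. FOCS, 2006.
\bibitem{LSS} R. Livni, S. Shalev-Shwartz, and O. Shamir. On the computational efficiency of training neural networks. NIPS, 2014.
\bibitem{LPR} V. Lyubashevsky, C. Peikert, and O. Regev. On ideal lattices and learning with errors over rings. EUROCRYPT, 2010.
\bibitem{MP} D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. EUROCRYPT, 2012.
\bibitem{RRS} P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC, 2017.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
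\bibitem{STT} R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. COLT, 2012.
\bibitem{SSS} S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 2011.
\bibitem{SW} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
\bibitem{Vid} M. Viderman. A combination of testability and decodability by tensor products. \emph{Random Structures and Algorithms}, 2015.
\bibitem{ZLJ} Y. Zhang, J. Lee, and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
\bibitem{ZLWJ} Y. Zhang, J. Lee, M. Wainwright, and M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
\bibitem{TwoHS} Learning intersections of two halfspaces. arXiv:2612.19653.
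\bibitem{AgnHS} Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Tools}

We use two standard facts.

\emph{Greedy selection.} Consider a finite dictionary of real functions bounded by $1$. The Frank--Wolfe algorithm minimizes $R$, up to $\epsilon$, over all combinations of mass at most $W$ in $O(W^2/\epsilon)$ steps \cite{Jaggi}. Each step scans the dictionary and adds one function.

\emph{Conversion to sigmoids.} A $1$-Lipschitz function $g$ on $[-M,M]$ with $|g(0)|\le1$ is within $O(\eta)$ of a constant plus a combination of $O(M/\eta)$ sigmoids, with all parameters bounded by $\poly(M/\eta)$. To see this, approximate $g$ by a staircase with steps at points $z_j$ spaced $\eta$ apart, and replace each step by $\sigma((z-z_j)/\eta)$. The errors of the steps decay geometrically with their distance from $z$.

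\begin{lemma}\label{lem:fourier}
Let $M\ge1$ and $0<\eta\le1/2$. There is $\Omega=O(\log(M/\eta))$ such that for every $b\in\reals$, some complex measure $\nu$ on $[-\Omega,\Omega]$, of mass at most $\Omega$, satisfies
\[
\Big|\sigma(z+b)-\int e^{\ii\omega z}\,d\nu(\omega)\Big|\le\eta\qquad\text{for all }|z|\le M.
\]
\end{lemma}
\begin{proof}
If $|b|>M+\log(1/\eta)$, a constant will do. Otherwise $|z+b|\le M'=2M+\log(1/\eta)$. We use the classical identity
\[
\sigma(z+b)=\frac12+\int_0^\infty\frac{\sin(\omega(z+b))}{\sinh(\pi\omega)}\,d\omega .
\]
Dropping $\omega<\eta/M'$ costs at most $\eta/\pi$, and dropping $\omega>1+\log(1/\eta)$ costs at most $\eta/2$. The remaining mass is $O(\log(M'/\eta))$.
\end{proof}

Both lower bounds use the following target network.

\begin{lemma}\label{lem:target}
Fix $t\ge2$, let $B\to\infty$, and let $\|\vv\|\le V=B/\log^2B$. Some $f\in\nn_{t,L,B}$ satisfies $|f(\xx)-(-1)^j|=o(1)$, uniformly over all $\|\xx\|\le1$ and all integers $j$ with $|\vv^\top\xx-j|\le1/4$.
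\end{lemma}
\begin{proof}
For each half-integer $b$ with $|b|\le V+1$, build a chain of neurons with pre-activations
\[
z_1=(L/V)(\vv^\top\xx-b),\qquad z_{i+1}=L(\sigma(z_i)-1/2).
\]
All the $z_i$ have the sign of $j-b$. Also $|z_1|\ge L/(4V)$ and $|z_{i+1}|\ge(L/5)\min\{|z_i|,1\}$. Hence $|z_{t-1}|\ge\min\{5^{2-t}B/(4V),L/5\}$, which is at least a constant times $\log^2B$. So $\sigma(z_{t-1})$ is within $o(1/B)$ of $\mathbf{1}_{j>b}$. The parity $(-1)^j$ is $\pm1$ plus a combination of these indicators with coefficients $\pm2$, of total mass $O(V)\le B$.
\end{proof}

\subsection{Proof of \thmref{thm:two}}

Fix $f^*$ in the class whose loss is within $\epsilon/10$ of the infimum. Since the class contains $0$, we may assume $R(f^*)\le1$. Apply \lemref{lem:fourier} to each neuron, with $M=L$ and $\eta=(\epsilon/LC)^{c_1}$, where the constant $c_1$ is large enough that $C\Omega\eta\le\epsilon/100$. Then $f^*$ is within $\epsilon/100$ of $\int e^{\ii\vv^\top\xx}d\mu(\vv)$, where $\mu$ has mass at most $C\Omega$ and is supported on $\|\vv\|\le\Omega L$.

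We first extend (\ref{eq:blur}) to the ball. Let $a\ge\log(1/\eta)$ be an integer, and put
\[
P(z)=\sum_{j=a}^{10a}\binom{10a}{j}z^j(1-z)^{10a-j}=\sum_{\tau=a}^{10a}p_\tau z^\tau .
\]
Then $\sum_\tau|p_\tau|\le3^{10a}\le e^{11a}$. By Hoeffding's inequality, $|P(z)-1|\le e^{-a}$ on $[1/e,1]$. Therefore $f^*$ is within $\epsilon/50$ of
\[
g(\xx)=P\big(e^{-\|\xx\|^2}\big)\int e^{\ii\vv^\top\xx}\,d\mu(\vv)
=\sum_\tau p_\tau\int\E_{\uu\sim\mathrm{N}(\vv,2\tau I)}\big[e^{\ii\uu^\top\xx}\big]\,d\mu(\vv).
\]

Now draw $\tau$ uniformly from $\{a,\dots,10a\}$, and then $\uu\sim\mathrm{N}(0,2\tau I)$. This distribution does not depend on $f^*$. Let $\ell_{\vv,\tau}$ be the density of $\mathrm{N}(\vv,2\tau I)$ with respect to $\mathrm{N}(0,2\tau I)$. It has mean $1$ and second moment $e^{\|\vv\|^2/2\tau}$. Setting $\rho(\tau,\uu)=(9a+1)p_\tau\int\ell_{\vv,\tau}(\uu)\,d\mu(\vv)$ and $W=C\Omega e^{11a}$, we get
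\[
g(\xx)=\E\big[\rho\,e^{\ii\uu^\top\xx}\big],\qquad \E|\rho|\le W,\qquad \E|\rho|^2\le10aW^2e^{\Omega^2L^2/2a}.
\]

The algorithm makes $K=\lceil10^6aW^2e^{\Omega^2L^2/2a}/\epsilon^2\rceil$ independent draws. By Markov's inequality and Gaussian concentration, each of the following holds with probability at least $0.9$:
\begin{itemize}
\item The function $\frac1K\sum_j\rho(\tau_j,\uu_j)e^{\ii\uu_j^\top\xx}$ is within $\epsilon/100$ of $g$, in root mean square over the sample.
\item Its mass is at most $10W$.
\item Every $\|\uu_j\|$ is at most $\sqrt{20a}\,(\sqrt d+\sqrt{2\log(10K)})$.
\end{itemize}
When all three hold, the real part of this function has loss at most $R(f^*)+\epsilon/10$. It is a combination of the functions $\cos(\uu_j^\top\xx)$ and $\sin(\uu_j^\top\xx)$ with mass at most $20W$. Greedy selection therefore finds a combination of $O(W^2/\epsilon)$ of them with loss at most $R(f^*)+\epsilon/5$. Convert each selected function to sigmoids, with error a small multiple of $\epsilon/W$.

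The resulting network has the required loss, and its size is $(dLC/\epsilon)^{O(1)}e^{O(a)}$. Take $a=\lfloor c_2\log N\rfloor$ for a small constant $c_2$. If $c$ is large enough, then $a\ge\log(1/\eta)$ and the size is at most $N$. The running time is $K\cdot\poly(N,m,d)$. \qed

\subsection{Proof of \thmref{thm:rlwe}}

Fix an integer $h\ge3$, on which the hidden constants may depend. Let $p=\lceil n^{1/h}\rceil$, and let $J=\lceil8\log_2q\rceil$ be the number of pairs. The \emph{error} of an equation over $\reals/\mathbb{Z}$ is the distance between its two sides on the circle. The main step is the following lemma.

\begin{lemma}\label{lem:system}
For large $n$, we can turn the pairs $(a_i,b_i)$, in polynomial time, into a system of equations of the form $\mathbf{c}^\top\ww=0$ or $\mathbf{c}^\top\ww=1/2$ over $\reals/\mathbb{Z}$, with the following properties.
\begin{enumerate}
\item There are $d=O(n\log^2n)$ unknowns and $m_0$ equations, where $n\le m_0=O(n\log^2n)$. Each $\mathbf{c}$ is an integer vector with $\|\mathbf{c}\|_\infty\le2$ and $\|\mathbf{c}\|_1\le p^3$. Each unknown occurs in at most $p^3$ equations.
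\item For Ring-LWE pairs, with probability $1-o(1)$, some $\ww$ has error at most $n^{-2}$ in every equation.
\item For uniform pairs, with probability $1-o(1)$, every $\ww$ has error above $p^{-3}$ in more than $n/p^6$ equations.
\end{enumerate}
\end{lemma}

For a linear code $\CC\subseteq\F_q^H$, the tensor code $\CC^{\otimes h}$ consists of the arrays on $H^h$ all of whose axis-parallel lines lie in $\CC$. If $\CC$ has relative distance at least $1/2$, then $\CC^{\otimes h}$ has relative distance at least $2^{-h}$. We use the local testability of these codes, due to Viderman \cite{Vid}, following \cite{BSS}:

\begin{quote}
There is $\kappa>0$, depending only on $h$, such that for every linear code $\CC$ of relative distance at least $1/2$, an array at relative distance $\gamma$ from $\CC^{\otimes h}$ has at least a $\kappa\gamma$ fraction of its two-dimensional axis-parallel planes outside $\CC^{\otimes2}$.
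\end{quote}

\begin{proof}[Proof of \lemref{lem:system}]
\emph{Step 1: equations over $\F_q$.} The substitution $X_\ell=X^{p^{\ell-1}}$ is a ring homomorphism from $\F_q[X_1,\dots,X_h]$ to $\mathcal{R}_q$. By writing exponents in base $p$, we lift each $u\in\mathcal{R}_q$ to a polynomial $\tilde u$ with individual degrees below $p$. Suppose a polynomial has individual degrees below $2p$. Then each coefficient of its image is a fixed signed sum of $O(1)$ of its coefficients, and these sums are disjoint.

Let $H=\{0,\dots,4p-1\}\subset\F_q$, and let $\CC_r$ be the code of evaluations on $H$ of polynomials of degree below $r$. Let $\Phi:\F_q^H\to\CC_{2p}$ be a linear map that sends the evaluations of $\sum_{j<2p}z_jX^j$ to the codeword whose first $2p$ entries are $z_0,\dots,z_{2p-1}$. Applying $\Phi$ along all $h$ axes of the evaluation table of a polynomial with individual degrees below $2p$ displays its coefficients on $\{0,\dots,2p-1\}^h$.

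The variables are the entries of arrays $\Gamma,G,S$ and $Z_{i,0},\dots,Z_{i,h}$ on $H^h$, and of vectors $E_i\in\F_q^n$, for $i\le J$. We impose the following homogeneous linear equations.
\begin{enumerate}[label=(\roman*)]
\item Every axis-parallel plane of $\Gamma$, $S$ and $Z_{i,\ell}$ satisfies a basis of parity checks of $\CC_1^{\otimes2}$, $\CC_p^{\otimes2}$ and $\CC_{2p}^{\otimes2}$, respectively.
\item At every point, $Z_{i,0}=\tilde b_i\Gamma-\tilde a_iS$ and $2G=\Gamma$.
\item On every line in direction $\ell$, $Z_{i,\ell}=\Phi(Z_{i,\ell-1})$.
\item Every entry of $E_i$ is the corresponding signed sum of entries of $Z_{i,h}$.
\end{enumerate}
There are $O(nJ)$ variables and equations. Each equation has $O(p^2)$ variables, and each variable is in $O(p^2)$ equations. For every $s$ there is a solution with $\Gamma\equiv1$, $G\equiv(q+1)/2$ and $E_i=b_i-a_is$.

Conversely, suppose that an assignment violates only $o(n/p^3)$ equations. Each array has at least $n/p^2$ planes. So each array in (i) is at relative distance $o(1/p)$ from a tensor codeword, which we denote by a hat. In each direction, it then agrees with this codeword on all but an $o(1)$ fraction of the lines. Let $c$ be the constant value of $\hat\Gamma$, and let $s$ be the image in $\mathcal{R}_q$ of the polynomial $\hat S$.

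The array $\hat Z_{i,0}-(c\tilde b_i-\tilde a_i\hat S)$ lies in $\CC_{2p}^{\otimes h}$ and vanishes on a $1-o(1)$ fraction of the points, so it is zero. For the same reason, $\hat Z_{i,\ell}$ is exactly the result of applying $\Phi$ to $\hat Z_{i,\ell-1}$ along axis $\ell$. We conclude that
\begin{equation}\label{eq:decode}
E_i=cb_i-a_is\quad\text{and}\quad 2G=c,\qquad\text{each on a $1-o(1)$ fraction of the entries.}
\end{equation}

\emph{Step 2: moving to the circle.} We use the powers-of-two encoding familiar from lattice cryptography \cite{MP}. Let $\lambda=\lfloor\log_2q\rfloor$. Each variable $\zeta$ gets unknowns $w_{\zeta,0},\dots,w_{\zeta,\lambda}$, with intended values $w_{\zeta,j}=2^j\zeta/q$. For an integer $0\le g\le q$ with binary digits $g_j$, write $[g]_\zeta=\sum_jg_jw_{\zeta,j}$. The final system consists of:
\begin{enumerate}[label=(\alph*)]
\item The equations $2w_{\zeta,j}-w_{\zeta,j+1}=0$ for $j<\lambda$, and $[q]_\zeta=0$, for every variable $\zeta$.
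\item The equation $\sum_\zeta[2^jg_\zeta\bmod q]_\zeta=0$, for every equation $\sum_\zeta g_\zeta\zeta=0$ of Step 1 and every $0\le j\le\lambda$.
\item The equation $w_{\zeta,0}=0$, for every entry $\zeta$ of every $E_i$.
\item The equation $w_{\zeta,0}=1/2$, for every entry $\zeta$ of $G$.
\end{enumerate}
Property 1 follows from the counts in Step 1. For Ring-LWE pairs, the intended values satisfy (a) and (b) exactly, and they satisfy (c) and (d) with error at most $n^{-2}$. This is property 2.

\emph{Step 3: soundness.} Let $\tau=p^{-3}$, and suppose that $\ww$ has error above $\tau$ in at most $n/p^6$ equations. Call $\zeta$ \emph{good} if all its equations of type (a) have error at most $\tau$.

For a good $\zeta$, set $w'_\lambda=w_{\zeta,\lambda}$. Going downwards, let $w'_j$ be the solution of $2w'_j=w'_{j+1}$ that is nearest to $w_{\zeta,j}$. By induction, $w'_j$ is within $\tau$ of $w_{\zeta,j}$. Since $w'_j=2^jw'_0$, the last equation in (a) shows that $qw'_0$ is within $(\lambda+2)\tau$ of $0$. So $w'_0$ is within $(\lambda+2)\tau/q$ of a multiple of $1/q$. This multiple assigns a value in $\F_q$ to $\zeta$, and every $w_{\zeta,j}$ is within $(\lambda+3)\tau$ of $2^j\zeta/q$. Assign arbitrary values to the other variables.

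Consider an equation of Step 1 whose variables are all good, and whose equations of type (b) all have error at most $\tau$. Let $\rho\in\F_q$ be the value of its left side. For every $j\le\lambda$, the point $2^j\rho/q$ is within $O(p^2\lambda^2\tau)=o(1)$ of $0$. This forces $\rho=0$, since repeated doubling takes any nonzero $\rho/q$ to distance at least $1/4$ from $0$ within $\lambda$ steps.

Hence only $O(p^2\cdot n/p^6)=o(n/p^3)$ equations of Step 1 are violated, and (\ref{eq:decode}) holds. By (d), most entries of $G$ are nonzero, so $c\ne0$. By (c), at least half of the $Jn$ coefficients of the elements $cb_i-a_is$ are within $q/16$ of $0$.

For uniform pairs and fixed $s$ and $c\ne0$, these coefficients are independent and uniform. Each is within $q/16$ of $0$ with probability at most $1/7$, so half of them are with probability at most $(4/7)^{Jn/2}\le q^{-3n}$. A union bound over the at most $q^{n+1}$ choices of $(s,c)$ proves property 3.
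\end{proof}

\subsubsection{Back to the proof of \thmref{thm:rlwe}}

We may assume $\delta<1-\alpha$. Given $n$, define $L$ and $k$ by
\begin{equation}\label{eq:params}
n=L^{2-\alpha-\delta/2},\qquad k=\lceil L^{\alpha+\delta/4}\rceil .
\end{equation}
Then $k\le n^{1-\delta'}$ for some $\delta'>0$. Choose the constant $h$ so that $p^{13}\le L^{\delta/8}$ for large $n$.

Split the equations of \lemref{lem:system} into $k$ nonempty groups of size at most $2m_0/k$. Independently from each group, take nothing with probability $1/2$, and otherwise take a uniform equation. Let $\bar\xx$ be the sum of the chosen coefficient vectors. Let $y=1$ if the chosen right sides sum to $0$ on the circle, and $y=-1$ if they sum to $1/2$.

We have $\|\bar\xx\|_1\le kp^3$ and $\|\bar\xx\|_\infty\le2p^3$, so $\xx=\bar\xx/(p^3\sqrt{2k})$ lies in the unit ball. The training sample lists the entire distribution of $(\xx,y)$, with multiplicities. Its size is $m\le(4m_0)^k=2^{O(k\log n)}$.

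\emph{Ring-LWE pairs.} Take $\ww\in[0,1)^d$ as in property 2, and let $\vv=2p^3\sqrt{2k}\,\ww$. Then $\vv^\top\xx=2\ww^\top\bar\xx$ is within $2k/n^2\le1/4$ of an integer $j$ with $(-1)^j=y$. Moreover,
\[
\|\vv\|^2\le8p^6kd=O(L^{2-\delta/8}\log^2n)\le L^2/\log^4L .
\]
By \lemref{lem:target}, some network in $\nn_{2,L,L}$ is within $o(1)$ of every label. The training algorithm therefore reaches loss $1/10+o(1)$ with probability at least $2/3-o(1)$.

\emph{Uniform pairs.} Take any $\ww\in\reals^d$, and let $\phi_g$ be the fraction of equations in group $g$ with error above $p^{-3}$. By property 3,
\[
\sum_g\phi_g\ge\frac{n}{p^6}\cdot\frac{k}{2m_0}\ge\frac{k}{p^7}.
\]
Let $r$ denote the difference between the two sides of an equation. By the independence of the groups,
\[
\Big|\E\big[y\,e^{2\pi\ii\ww^\top\bar\xx}\big]\Big|
=\prod_g\Big|\E_{r\sim g}\frac{1+e^{2\pi\ii r}}{2}\Big|
\le\prod_g\E_{r\sim g}|\cos\pi r|
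\le\prod_g\big(1-\phi_gp^{-6}\big)\le e^{-k/p^{13}} .
\]

In a depth-$2$ network $f$ of size $N=2^{L^\alpha}$, the pre-activations lie in $[-M,M]$, where $M=N(\sqrt d+1)$. Extend the activation from this interval to a periodic Lipschitz function by reflection. By Parseval's identity and Cauchy--Schwarz, its Fourier coefficients have mass $O(M)$. Thus $f$ is a combination of waves with mass $O(N^3\sqrt d)$. Since $k/p^{13}\ge L^{\alpha+\delta/8}$, we get $\E[yf(\xx)]=o(1)$. Therefore $R(f)\ge1-2\E[yf(\xx)]=1-o(1)$.

Testing whether the returned network has loss below $1/2$ solves Ring-LWE with advantage $2/3-o(1)$. The time is $2^{O(L^{2-\alpha-\delta}+k\log n)}$, which is at most $2^{n^{1-\delta''}}$ for some $\delta''>0$. This contradicts Assumption~\ref{as:rlwe}. \qed

\subsection{Proof of \thmref{thm:rep}}

The sets $\JJ(r,W)$ are closed and convex. The product of members of $\JJ(r,W)$ and $\JJ(r',W')$ lies in $\JJ(r+r'+1,WW')$. The real part of a member of $\JJ(r,W)$ is a real combination of real formulas of length $r+1$, with mass at most $2W$. When approximating a real function we always take real parts. All approximations are uniform on $[-1,1]^d$.

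\begin{lemma}\label{lem:exp}
Let $g\in\JJ(r,M)$ be real, let $|\omega|\le\Omega$ with $\Omega M\ge1$, and let $0<\eta\le1/2$.
\begin{enumerate}
\item For every $0<\beta\le\Omega M$, the function $e^{\ii\omega g}$ is within $\eta$ of a member of $\JJ(r',e^\beta)$, where $r'=O\big(r\,(\Omega^2M^2/\beta+\log(1/\eta))\big)$.
\item If $|g|\le A$, then $e^{\ii\omega g}$ is within $\eta$ of a member of $\JJ\big(O(rn),(1+\Omega M)^n\big)$, where $n=O(\Omega A+\log(1/\eta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 2, take the Taylor polynomial of degree $n$.

For part 1, we may assume $\omega>0$, replacing $g$ by $-g$ if necessary. Write $g=2M\,\E[F]$, where $F$ is a random real formula of length $r+2$. Any unused probability is split equally between the constants $1$ and $-1$. Let $\theta$ be the power of two with $\beta/(4\Omega M)<\theta\le\beta/(2\Omega M)$, and let $\rho=2\omega M/\theta\le8\Omega^2M^2/\beta$. Draw $P\sim\mathrm{Poisson}(\rho)$ and independent copies $F_1,F_2,\dots$ of $F$. Then
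\[
\E\prod_{j=1}^P(1+\ii\theta F_j)=\exp(\ii\rho\theta\,\E F)=e^{\ii\omega g}.
\]
Each product is $(1+\theta^2)^{P/2}$ times a formula with $O(rP+1)$ nodes. The total mass is
\[
\E(1+\theta^2)^{P/2}=\exp\big(\rho(\sqrt{1+\theta^2}-1)\big)\le e^{\rho\theta^2/2}\le e^{\beta}.
\]
The terms with $P>P_0$ have mass at most $e^{-P_0}\E(e\sqrt2)^P\le e^{3\rho-P_0}$. We discard them, with $P_0=3\rho+\log(1/\eta)$. Finally, $1/\theta\le4\Omega^2M^2/\beta$, so this value of $\theta$ is allowed at length $r'$.
\end{proof}

\subsubsection{Sigmoidal networks}

Write $a=\beta L^j$, with an integer $0\le j\le t-2$ and $1\le\beta\le L$. Let $\ell=t-1-j$. We approximate the neurons layer by layer.

Given approximations of the previous layer, bounded by $2$, let $g$ be their weighted sum at a neuron with bias $b$. Then $|g|\le2L$, and the mass of $g$ is at most $L$ times that of the previous layer. By \lemref{lem:fourier}, $\sigma(g+b)$ is within $\eta$ of a combination of functions $e^{\ii\omega g}$, with frequencies and mass $\tO(1)$. We approximate these functions by \lemref{lem:exp}, as follows.
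\begin{itemize}
\item In a layer $i<\ell$, use part 1 with parameter $1$. By induction $M=\tO(L)$, and the approximations lie in $\JJ(\tO(L^{2i}),\tO(1))$.
\item In layer $\ell$, use part 1 with parameter $\beta$. The approximations lie in $\JJ(\tO(L^{2\ell}/\beta),e^{\tO(\beta)})$.
\item In each of the remaining $j$ hidden layers, use part 2. This multiplies the length and the logarithm of the mass by $\tO(L)$.
\end{itemize}
At the output, the length is $\tO(L^{2\ell+j}/\beta)=\tO(B^2/a)$, and the logarithm of the mass is $\tO(\beta L^j)=\tO(a)$.

Each layer multiplies the previous error by at most $L$ and adds $O(\eta\log(L/\eta))$. So $\eta=(\epsilon/LC)^{O(t)}$ keeps the approximations bounded by $2$, and makes the final error at most $\epsilon$.

\subsubsection{ReLU networks}

Divide layer $i$ by $L^i$, and subtract from each neuron its value at $\xx=0$. Every neuron now has the form $\varphi(g)$. Here $g$ is a combination of the previous layer with mass at most $1$, and $\varphi(z)=\max\{z+b,0\}-\max\{b,0\}$. All values lie in $[-1,1]$, and $f-f(0)$ is a combination of neurons with mass at most $CB$.

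Extend $\varphi$ from $[-2,2]$, by reflection, to a $1$-Lipschitz function of period $8$. It is piecewise linear with $O(1)$ pieces per period, so its $n$th Fourier coefficient is $O(1/(1+n^2))$. Let $\varphi_j$ be the partial sum over $|n|\le2^j$. Its frequencies are at most $2^j$, and its error is $O(2^{-j})$. The Fourier masses of $\varphi_j$, of $\varphi_j-\varphi_{j-1}$ and of $\varphi_j'$ are $O(1)$, $O(2^{-j})$ and $O(j+1)$, respectively.

Fix integers $0\le j_0\le J=O(\Lambda)$. We show by induction on the layer that every neuron has an \emph{expansion}. By this we mean real functions $D_0,\dots,D_J$ such that each partial sum $P_j=D_0+\dots+D_j$ approximates the neuron to within $\tO(2^{-j})$, and
\begin{equation}\label{eq:expansion}
D_j\in
\begin{cases}
\JJ\big(\tO(4^j),\,\tO(2^{-j})\big) & j\le j_0,\\[2pt]
\JJ\big(\tO(2^{j+j_0}),\,e^{\tO(2^{j-j_0})}\big) & j>j_0.
\end{cases}
\end{equation}
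In particular, $|D_j|=\tO(2^{-j})$. A coordinate $x_i$ has the expansion $x_i,0,\dots,0$, and expansions are preserved by combinations of mass at most $1$.

Suppose, then, that $g$ has an expansion. The function $Q_j=\varphi_j(P_j)$ is within $\tO(2^{-j})$ of $\varphi(g)$. Put $Q_{-1}=0$. It suffices to approximate each $Q_j-Q_{j-1}$ to within $2^{-J}$ by a function as in (\ref{eq:expansion}). We build these from products
\[
\prod_{k\le j}e^{\ii\omega_kD_k},\qquad|\omega_k|\le\Omega=2^j .
\]
Each factor has modulus $1$, so we can approximate the factors separately, by \lemref{lem:exp} with $\eta=2^{-O(\Lambda)}$. We take the mass bound for $D_k$ to be at least $2^{-k}$, so that the conditions of the lemma hold.

\emph{The case $j\le j_0$.} Use part 1 with $\beta=1/(J+1)$ for every factor. Factor $k$ has length $\tO(4^k\cdot4^{j-k})$, so the product is approximated in $\JJ(\tO(4^j),e)$. This handles $Q_0$. For $j\ge1$,
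\[
Q_j-Q_{j-1}=(\varphi_j-\varphi_{j-1})(P_{j-1})+D_j\int_0^1\varphi_j'(P_{j-1}+sD_j)\,ds ,
\]
and both terms are approximated with length $\tO(4^j)$ and mass $\tO(2^{-j})$.

\emph{The case $j>j_0$.} For $k\le j_0$, use part 1 with $\beta=2^{j-j_0}$. The length is $\tO(4^j/\beta+4^k)=\tO(2^{j+j_0})$. For $k>j_0$, use part 2 with $n=\tO(2^{j-k})$. The length is $\tO(2^{j-k}\cdot2^{k+j_0})$, and the logarithm of the mass is $\tO(2^{j-k}\cdot2^{k-j_0})$. So the product is approximated within the bounds of (\ref{eq:expansion}). Both $Q_j$ and $Q_{j-1}$ are combinations of such products with mass $O(1)$.

This completes the induction. Choose $J$ with $B'\le2^J=\tO(B')$, large enough that the output error $CB\cdot\tO(2^{-J})$ is at most $\epsilon$. Let $j_0=J-\lfloor\log_2a\rfloor$. Then $P_J$ has length $\tO(B'^2/a)$ and mass $e^{\tO(a)}$. \qed

\subsection{Proof of \thmref{thm:deep}}

Fix a nearly optimal $f^*$ with $R(f^*)\le1$. Some example has $|f^*(\xx_j)|\le2$, so $|f^*(0)|\le2+CB$.

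We first reduce to inputs in the cube with an $\ell_1$ bound. Let $U$ be a uniformly random orthogonal matrix. Map $\xx$ to $\sqrt d\,U\xx/\kappa$, and clip each coordinate to $[-1,1]$. Replace each first-layer weight vector $\ww$ by $\kappa U\ww/\sqrt d$, whose $\ell_1$ norm is at most $\kappa L$. The new network agrees with $f^*$ on the examples that were not clipped, and it is bounded by $O(\kappa CB)$ on the others. An example is clipped with probability at most $2de^{-\kappa^2/2}$. So for a suitable $\kappa=O(\sqrt\Lambda)$, with probability $0.9$, the loss grows by at most $\epsilon/10$. Replacing $L$ by $\kappa L$ changes $B$ only by a factor $\tO(1)$.

Now apply \thmref{thm:rep} with accuracy $\epsilon/10$. It gives a combination of real formulas of length $r=\tO(B'^2/a)$, with mass $W=e^{\tO(a)}$, whose loss is within $\epsilon/2$ of the infimum. Greedy selection over all real formulas of length $r$ matches this up to $\epsilon/10$. It uses $O(W^2/\epsilon)$ formulas and takes time $e^{\tO(r+a)}\poly(m,d)$.

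It remains to convert the result to sigmoids. Keep real and imaginary parts separately, and write $uv=((u+v)^2-(u-v)^2)/4$. The clipping and all gates then consist of linear maps and of Lipschitz functions on bounded intervals. If each is implemented with error $\eta$, induction over the tree bounds the error of a formula by $e^{O(r\eta)}-1$. So it suffices to take $\eta$ a small multiple of $\epsilon/(rW)$, and the network has size $\poly(d,r,W,1/\epsilon)=e^{\tO(a)}$. Taking $a=\min\{B',\Lambda^{-c}\log N\}$, with $c$ large enough, proves the theorem. \qed

\subsection{Proof of \thmref{thm:lpn}}

We may assume $\delta<1-\alpha$. Given $n$, define $B$ and $k$ by (\ref{eq:params}), with $B$ in place of $L$. Map each of the $m=2^k$ examples $(S,y)$ to $(\mathbf{1}_S/\sqrt k,\,y)$, and run the training algorithm with $d=n$ and $N=2^{B^\alpha}$.

Suppose that the labels come from a secret $\mathbf{s}$. The vector $\vv=\sqrt k\,\mathbf{s}$ satisfies $\vv^\top\xx=\sum_{i\in S}s_i$ and $\|\vv\|\le\sqrt{nk}\le B/\log^2B$. By \lemref{lem:target}, with probability $1-o(1)$ some network in the class has loss at most $0.4+o(1)$. So the algorithm reaches loss $0.5+o(1)$ with probability at least $2/3-o(1)$.

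Suppose instead that the labels are uniform. Rounding the parameters of a network of size $N$ to $\poly(N,d)$ bits changes its output on the unit ball by at most $0.01$. There are $2^{\poly(N,d)}$ rounded networks. Clipping the output to $[-1,1]$ can only lower the loss. For a fixed clipped network, the losses on the examples are independent, lie in $[0,4]$, and have mean at least $1$. By Hoeffding's inequality, their average is below $0.9$ with probability at most $e^{-m/800}$. Since $\poly(N,d)=o(m)$, with probability $1-o(1)$ every network of size $N$ has loss at least $0.8$.

Comparing the returned loss with $0.7$ therefore solves $k$-sparse LPN with advantage $2/3-o(1)$. The time is $2^{O(B^{2-\alpha-\delta}+k)}$, which is at most $2^{n^{1-\delta'}}$ for some $\delta'>0$. This contradicts Assumption~\ref{as:lpn}. \qed

\end{document}
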